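\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\title{Optimal Greedy Online Contention Resolution Schemes\\ for Gammoids and Their Intersections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online contention resolution scheme (OCRS) rounds a fractional solution while its elements arrive one at a time. A greedy OCRS commits in advance to a family of sets that it will accept. Its guarantee holds for each element separately, even against an almighty adversary who knows every random outcome. Feldman, Svensson and Zenklusen gave a $1/4$-selectable greedy OCRS for all matroids. Livanos showed that $1/e$ is the optimal constant for a single item, and extended it to partition and transversal matroids.

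We give a polynomial-time greedy OCRS with the optimal selectability $1/e$ for every gammoid. This class contains all laminar matroids and all minors and duals of transversal matroids. The scheme samples a series-parallel graph whose edges are the elements, and accepts edges that close no cycle. For intersections of $k$ gammoids we obtain selectability $1/(ek)$, and we prove that for every $k$ no OCRS, greedy or not, does better against an almighty adversary. In particular, the known constant $1/(2e)$ for matchings is optimal.
\end{abstract}

\section{Introduction}

Many allocation problems require a decision on each request before later requests are known. When the distribution of the requests is available, a common approach is to solve a relaxation that imposes the constraints only in expectation. Its solution $x$ prescribes that request $u$ be served with probability $x_u$. The requests that actually materialize may still be too many to serve together, so some of them have to be turned down online.

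The difficulty of this step depends on how the requests compete. In the simplest case they all want one item. Often they share capacity at several levels: a quota on each group sits under a quota on the total, or each request must be routed through a network of bottlenecks. Such constraints define \emph{gammoids}. We show that, against the strongest adversary, they cost no more than a single item.

\subsection{Online Contention Resolution Schemes}

Contention resolution schemes are due to Chekuri, Vondr\'ak and Zenklusen \cite{CVZ}, and their online version to Feldman, Svensson and Zenklusen \cite{FSZ}. Each element $u$ is \emph{active} independently with probability $x_u$, and the scheme must select a feasible set of active elements. A \emph{greedy} OCRS chooses a down-closed family $\cF$ of feasible sets before any arrival, and then takes every active element that keeps its selection in $\cF$. It is $c$-selectable if, for each element, with probability at least $c$ no set that the scheme could have taken stands in that element's way.

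This guarantee survives an \emph{almighty} adversary, who orders the elements after seeing the active set and the scheme's coins. It is used for oblivious posted prices and submodular objectives \cite{FSZ}, and in delegation \cite{BDP}.

Every matroid has a $1/4$-selectable greedy OCRS \cite{FSZ}. Livanos \cite{Liv} proved that the optimum for a single item is $1/e$, and extended this value to partition and transversal matroids. For laminar matroids and for gammoids, we know of no published bound better than $1/4$.

\subsection{Our contributions}

We obtain three results.
\begin{itemize}
\item The optimal constant $1/e$ is attained on all gammoids (Theorem~\ref{thm:main}).
\item No OCRS beats $1/(ek)$ against an almighty adversary on intersections of $k$ partition matroids (Theorem~\ref{thm:tight}).
\item A greedy OCRS attains $1/(ek)$ on intersections of $k$ gammoids (Theorem~\ref{thm:inter}).
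\end{itemize}
The main theorem is proved in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
Every gammoid has a $1/e$-selectable randomized greedy OCRS. More precisely, for every point $x$ of the matroid polytope, each element $u$ with $x_u>0$ is selectable with probability at least
\[
\frac1e\cdot\frac{e^{x_u}-1}{x_u}\ \ge\ \frac1e .
\]
The scheme runs in polynomial time, given a digraph that represents the gammoid.
\end{theorem}

Each class in the next statement consists of gammoids and contains the single-item constraint, for which $1/e$ is an upper bound \cite{Liv}.

\begin{corollary}
The optimal selectability of greedy OCRSs is exactly $1/e$ for each of the following classes: laminar matroids, duals of transversal matroids, cycle matroids of series-parallel graphs, and gammoids.
\end{corollary}

Theorem~\ref{thm:main} cannot be obtained by splitting the matroid into single-item instances. That approach fails already for a laminar matroid of rank two (Remark~\ref{rem:partition}). Instead, we repeatedly replace two competing elements by one virtual element. If their total mass exceeds one, we reserve a unit of capacity for them, and the virtual element stands for their request for a second unit. The main step is to randomize the rule for making this request, so that the two elements and the rest of the instance all keep their guarantees. No loss is incurred, so the step can be repeated to any depth.

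For the other two results, let $k\ge1$ be an integer, let $0<b\le1$, and put
\[
\gamma_k(b)=\frac1b\max_{0\le t\le b}te^{-kt}
=\begin{cases}e^{-kb}&\text{if } b\le 1/k,\\ 1/(ekb)&\text{if } b\ge 1/k.\end{cases}
\]
In particular $\gamma_k(1)=1/(ek)$. Below, $\cP$ denotes the intersection of the matroid polytopes. The upper bound is proved in Section~\ref{sec:tight}.

\begin{theorem}\label{thm:tight}
For all $k$, $b$ and $\varepsilon>0$ there are $k$ partition matroids and a point $x\in b\cP$ with the following property. For every OCRS for their intersection, greedy or not, there are an element $u$ and an almighty adversary against whom $u$, when active, is selected with probability at most $\gamma_k(b)+\varepsilon$.
\end{theorem}

For $k=b=1$ this extends the upper bound of \cite{Liv} to non-greedy schemes. For $k=2$ it shows that the $1/(2e)$-selectable scheme of \cite{FSZ} for matchings is optimal, already on bipartite multigraphs. Section~\ref{sec:inter} gives a scheme that meets the bound.

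\begin{theorem}\label{thm:inter}
Consider an intersection of gammoid constraints in which each element takes part in at most $k$ constraints. For every $0<b\le1$ it has a $(b,\gamma_k(b))$-selectable randomized greedy OCRS, which runs in polynomial time given representing digraphs. In particular, it has a $1/(ek)$-selectable one.
\end{theorem}

The bound of \cite{FSZ} for $k$ matroids is $k^k/(k+1)^{k+1}$. For two gammoids, we thus improve $4/27\approx0.148$ to the optimal $1/(2e)\approx0.184$. Our proof uses the network structure of gammoids. It does not decide whether $1/e$ is attainable for all matroids, or for all graphic matroids.

\subsection{Related work}

The closest work is \cite{Liv}. Our proof does not use its theorem on transversal matroids, and this matters for the following reason. The argument in the arXiv version of that paper assumes that the neighbors of each right-hand vertex have total mass at most one, which need not hold in the matroid polytope. Theorem~\ref{thm:main} confirms the constant $1/e$ stated there. The further claim of $1-1/e$ when every element has at least three neighbors does not hold (Proposition~\ref{prop:degree}).

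Larger constants are possible when the arrival order is known. Selectability $1/2$ is then attainable for a single item \cite{Alaei} and for all matroids \cite{LS}. For laminar matroids, Jiang \cite{Jiang} obtains more than $0.42$ by discarding elements independently, with probabilities that depend on the order. MacRury, Nuti and Vondr\'ak \cite{MNV} treat matchoids under fixed and random orders. Kalantarzadeh and Pashkovich \cite{KP} prove a $1/2$ prophet inequality using fixed thresholds and a stricter matroid, and Abdi, Banihashem, Hajiaghayi and Mittal \cite{ABHM} obtain that ratio against an almighty adversary. These last two results bound the total value and give no guarantee to individual elements. Upper bounds for arbitrary OCRSs against an almighty adversary were proved by Dinev and Weinberg \cite{DW} for uniform matroids of large rank, and by Gupta, Hu, Kehne and Levin \cite{GHKL} for a single item under pairwise independence.

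We use several known ideas. Keeping an element with probability $(1-e^{-x_u})/x_u$ appears in the matching scheme of \cite{FSZ} and in a single-item scheme of Vondr\'ak reported in \cite{Liv}. Combining constraints through a correlation inequality follows \cite{CVZ,FSZ}. Replacing two masses by their sum, or by their sum minus one, is the bookkeeping of pivotal sampling \cite{DT,Sri}. B\'erczi, Schwarcz and Yamaguchi \cite{BSY} and Leichter, Moseley and Pruhs \cite{LMP} pass from a gammoid to a forest in order to reduce it to a partition matroid, losing a factor of about two. Series-parallel matroids also arise as the pieces of subdivisions of matroid polytopes; see \cite{FS}. The new ingredient here is the lossless replacement step of Section~\ref{sec:main}.

\subsection{Roadmap}

Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:main} constructs the scheme for gammoids, Section~\ref{sec:tight} proves the upper bound, and Section~\ref{sec:inter} treats intersections. Three short proofs are deferred to Appendix~\ref{app}.

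\section{Preliminaries}\label{sec:prelim}

Let $\cN$ be a finite ground set. We write $x(X)=\sum_{u\in X}x_u$, and we call $x_u$ the \emph{mass} of $u$. The random set $R(x)$ contains each $u$ independently with probability $x_u$. The polytope of a matroid is the convex hull of the indicator vectors of its independent sets.

\begin{definition}[Gammoid]
Let $H$ be a digraph, and let $\cN$ and $T$ be sets of its vertices. Call $I\subseteq\cN$ independent if there are $|I|$ vertex-disjoint directed paths from $I$ to $T$, where paths of length zero are allowed. A matroid of this form is a \emph{gammoid}.
\end{definition}

Gammoids include transversal matroids and the cycle matroids of series-parallel graphs, and they are closed under minors and duality \cite{Oxley}. They also include laminar matroids: represent a set of capacity $r$ by $r$ vertices, and direct arcs from each element or set to the vertices of the next set containing it.

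Let $\cP$ be a polytope that relaxes a down-closed family of feasible sets. An OCRS is given $x\in\cP$. It learns for one element at a time whether that element is in $R(x)$, and must decide at once whether to select it. Only active elements may be selected, and the selection must remain feasible.

\begin{definition}[Greedy OCRS and selectability \cite{FSZ}]
A \emph{greedy OCRS} chooses a nonempty down-closed family $\cF$ of feasible sets, possibly at random, independently of $R(x)$. It selects an active element whenever the resulting set is in $\cF$. An element $u$ is \emph{selectable} for a set $R$ if
\[
I\cup\{u\}\in\cF\qquad\text{for all } I\subseteq R \text{ with } I\in\cF .
\]
The scheme is \emph{$(b,c)$-selectable} if, for all $x\in b\cP$, each element is selectable for $R(x)$ with probability at least $c$. It is \emph{$c$-selectable} if it is $(1,c)$-selectable.
\end{definition}

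Whether $u$ is selectable depends only on $\cF$ and $R\setminus\{u\}$. An active selectable element is selected in every arrival order.

We use two conventions. First, matroids have no loops and all masses are positive. Elements of mass zero are never active, so the algorithm can ignore them. If the formal guarantee is wanted for them as well, apply our results to $(1-\varepsilon)x+\varepsilon b\mathbf 1/|\cN|$ and take a subsequential limit of the laws of $\cF$ as $\varepsilon\to0$. Second, running times count an arithmetic operation, an evaluation of $\exp$, or a biased coin toss as one step.

It helps to recall the single-item scheme of Vondr\'ak \cite{Liv}. Keep each $u$ with probability $(1-e^{-x_u})/x_u$, so that it is both kept and active with probability $1-e^{-x_u}$. Since $x(\cN)\le1$, the probability that no other element is kept and active is at least $e^{-(1-x_u)}$. We will reproduce exactly this bound in every gammoid.

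\begin{remark}\label{rem:partition}
Partition matroids do not suffice as the family $\cF$. Take three groups of $n$ elements, allow one element per group and two in total, and give each element mass $2/(3n)$. Suppose that $\cF$ allows one element from each of some disjoint parts, and nothing else. Feasibility forces that there are at most two nonempty parts, and that no group meets both. So if there are two parts, one has mass at most $2/3$. A part of mass $t$ contributes $te^{-t}+o(1)$ to $\sum_u x_u\Pr[u\text{ selectable}]$. Hence every distribution over such families has selectability at most $\frac12\big(e^{-1}+\frac23e^{-2/3}\big)+o(1)$, which is below $0.356<1/e$ for large $n$.
\end{remark}

\section{A $1/e$-selectable greedy OCRS for gammoids}\label{sec:main}

We start with the inequality behind the replacement step. Its proof, in Appendix~\ref{app:three}, gives the probabilities in closed form.

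\begin{lemma}\label{lem:three}
Let $\tau_1,\tau_2,\tau_3\in(0,1]$ satisfy $\tau_1\tau_2\tau_3\ge1/3$, and put
\[
s_1=1-\tau_2\tau_3,\qquad s_2=1-\tau_1\tau_3,\qquad s_3=1-\tau_1\tau_2 .
\]
There is a probability vector $(p_0,p_1,p_2,p_3)$ such that
\begin{align}
p_0s_2s_3+p_2s_3+p_3s_2&\le1-\tau_1,\label{eq:one}\\
p_0s_1s_3+p_1s_3+p_3s_1&\le1-\tau_2,\label{eq:two}\\
p_0s_1s_2+p_1s_2+p_2s_1&\le1-\tau_3.\label{eq:three}
\end{align}
\end{lemma}

We next describe gammoids in a form suited to induction. A \emph{network} consists of a directed multigraph $(V,A)$ without self-loops, a ground set $\cN$ divided into possibly empty sets $\cN_v$ for $v\in V$, and an integer \emph{capacity} $\kappa_v$ for each node. Capacities may be negative. A pair $(x,f)\in[0,1]^{\cN}\times[0,1]^A$ is a \emph{solution} if
\begin{equation}\label{eq:node}
x(\cN_v)+f(\delta^{\rm in}(v))-f(\delta^{\rm out}(v))\le\kappa_v\qquad\text{for all } v\in V,
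\end{equation}
where $\delta^{\rm in}(v)$ and $\delta^{\rm out}(v)$ are the sets of arcs entering and leaving $v$. A set $I\subseteq\cN$ is \emph{routable} if $(\mathbf 1_I,f)$ is a solution for some $f\in\{0,1\}^A$. The next lemma is the usual vertex-splitting construction; see Appendix~\ref{app:network}.

\begin{lemma}\label{lem:network}
From a digraph representing a gammoid $\cM$, one can build a network of linear size whose routable sets are the independent sets of $\cM$. For every $x$ in the polytope of $\cM$, a solution $(x,f)$ exists and can be found in polynomial time.
\end{lemma}

A \emph{graph on $\cN$} is an undirected loopless multigraph whose edge set is $\cN$. In such a graph, $u$ is \emph{blocked} by $S\subseteq\cN$ if its endpoints are joined by a path with edges in $S\setminus\{u\}$. This event is increasing in $S$ and does not depend on whether $u\in S$.

\begin{lemma}\label{lem:graph}
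Let $1/3\le\beta<1$, and let $(x,f)$ be a solution of a network with $x_u>0$ for all $u$. One can sample in polynomial time a graph $G$ on $\cN$ such that:
\begin{enumerate}
\item[(i)] every forest of $G$ is routable;
\item[(ii)] if $S$ contains each $u$ independently with probability $1-\beta^{x_u}$, and $S$ is independent of $G$, then
\[
\Pr[u\text{ is not blocked by }S\text{ in }G]\ge\beta^{1-x_u}\qquad\text{for all } u\in\cN .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|A|+|\cN|$, and apply the first of the following cases that holds.

\medskip\noindent\emph{Case 1: some node $v$ has two elements $u_1,u_2$ with $x_{u_1}+x_{u_2}\le1$.}
Replace them by one element $w$ at $v$, of mass $x_w=x_{u_1}+x_{u_2}$. This preserves \eqref{eq:node}. Let $G'$ be the random graph given by induction, and obtain $G$ by replacing the edge $w$ with two parallel edges $u_1,u_2$.

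For $X\subseteq\cN$, let $X'$ consist of $X\setminus\{u_1,u_2\}$, together with $w$ if $X$ meets $\{u_1,u_2\}$. If $X$ is a forest of $G$, then $X'$ is a forest of $G'$ with the same number of elements at each node. This gives (i).

The set $S'$ contains $w$ with probability $1-\beta^{x_w}$, so it has the law required in the smaller instance. An element other than $u_1,u_2$ is blocked by $S$ in $G$ exactly when it is blocked by $S'$ in $G'$, so (ii) holds for it. The element $u_1$ is unblocked exactly when $u_2\notin S$ and $w$ is unblocked in $G'$. These events are independent, so both occur with probability at least $\beta^{x_{u_2}}\beta^{1-x_w}=\beta^{1-x_{u_1}}$. The argument for $u_2$ is symmetric.

\medskip\noindent\emph{Case 2: some node $v$ has two elements $u_1,u_2$ with $x_{u_1}+x_{u_2}>1$.}
Replace them by one element $w$ at $v$, of mass $x_w=x_{u_1}+x_{u_2}-1\in(0,1]$, and lower $\kappa_v$ by one. This preserves \eqref{eq:node}. Let $G'$ be the random graph given by induction. Apply Lemma~\ref{lem:three} to
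\[
\tau_1=\beta^{1-x_{u_1}},\qquad\tau_2=\beta^{1-x_{u_2}},\qquad\tau_3=\beta^{x_w},
\]
whose product is $\beta\ge1/3$. Then
\[
s_1=1-\beta^{x_{u_1}}=\Pr[u_1\in S],\qquad s_2=1-\beta^{x_{u_2}}=\Pr[u_2\in S],\qquad s_3=1-\beta^{1-x_w}.
\]
Independently of $G'$, choose rule $j\in\{0,1,2,3\}$ with probability $p_j$, and build $G$ from $G'$ as in the table. For $X\subseteq\cN$, let $X'$ consist of $X\setminus\{u_1,u_2\}$, together with $w$ if the condition in the last column holds.
\begin{center}
\begin{tabular}{c|l|l}
Rule & Construction of $G$ & $w\in X'$ when\\ \hline
$0$ & subdivide $w$ into a path with edges $u_1,u_2$ & $u_1,u_2\in X$\\
$1$ & rename $w$ as $u_2$; add $u_1$ on two new vertices & $u_2\in X$\\
$2$ & rename $w$ as $u_1$; add $u_2$ on two new vertices & $u_1\in X$\\
$3$ & delete $w$; add $u_1,u_2$ in parallel on two new vertices & never
\end{tabular}
\end{center}

Let $X$ be a forest of $G$. Under each rule, $X'$ is a forest of $G'$ and
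\[
|X\cap\{u_1,u_2\}|\le1+|X'\cap\{w\}| .
\]
Since $\kappa_v$ was lowered by one, a flow that routes $X'$ in the smaller network routes $X$ in the original one. This gives (i).

For (ii), first take $u\notin\{u_1,u_2\}$. It is blocked by $S$ in $G$ exactly when it is blocked by $S'$ in $G'$. The event $w\in S'$ depends only on the rule and on $S\cap\{u_1,u_2\}$. It is therefore independent of the pair $(G',S\setminus\{u_1,u_2\})$. By \eqref{eq:three},
\[
\Pr[w\in S']=p_0s_1s_2+p_1s_2+p_2s_1\le1-\beta^{x_w}.
\]
Blocking is increasing in $S'$, so the inductive bound holds for $u$.

Now consider $u_1$. Let $B$ be the event that $w$ is blocked by $S\setminus\{u_1,u_2\}$ in $G'$. By induction $\Pr[B]\le s_3$. The event $B$, the rule, and the event $u_2\in S$ are mutually independent. The element $u_1$ is blocked
\begin{itemize}
\item under rule $0$, exactly when $u_2\in S$ and $B$ occurs;
\item under rule $1$, never;
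\item under rule $2$, exactly when $B$ occurs;
\item under rule $3$, exactly when $u_2\in S$.
\end{itemize}
By \eqref{eq:one},
\[
\Pr[u_1\text{ is blocked}]\le p_0s_2s_3+p_2s_3+p_3s_2\le1-\beta^{1-x_{u_1}} .
\]
The bound for $u_2$ follows in the same way from \eqref{eq:two}.

\medskip
From now on each node has at most one element. In Cases 3--5 we keep $\cN$ and $x$, and pass to a solution of a network with one arc fewer, all of whose routable sets are routable in the original network. The graph given by induction then satisfies (i) and (ii) as it stands.

\medskip\noindent\emph{Case 3: some arc $a=(v,v')$ has $f_a\in\{0,1\}$.}
Delete $a$, raise $\kappa_v$ by $f_a$, and lower $\kappa_{v'}$ by $f_a$. The new constraints are the old ones with the flow on $a$ fixed at the integer $f_a$.

\medskip\noindent\emph{Case 4: the underlying undirected multigraph of $(V,A)$ has a cycle.}
Traverse the cycle, raising $f$ on forward arcs and lowering it on backward arcs at the same rate, until some value reaches $0$ or $1$. The left sides of \eqref{eq:node} do not change. Then apply Case 3.

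\medskip\noindent\emph{Case 5: $A\ne\emptyset$.}
The underlying graph is now a forest, so some node $v$ meets exactly one arc $a$. Let $v'$ be its other end, and note that $0<f_a<1$. We may assume that $a$ leaves $v$. Otherwise reverse it, replace $f_a$ by $1-f_a$, lower $\kappa_v$ by one and raise $\kappa_{v'}$ by one. This change of variable preserves both \eqref{eq:node} and the routable sets.

The constraint at $v$ is $x(\cN_v)-f_a\le\kappa_v$. Its left side exceeds $-1$, so $\kappa_v\ge0$. If $|\cN_v|\le\kappa_v$, then setting $f_a=0$ gives another solution, and we apply Case 3. Otherwise $\kappa_v=0$ and $\cN_v=\{u\}$, with $x_u\le f_a$. Delete $a$ and move $u$ to $v'$. The constraint at $v$ becomes $0\le0$, and at $v'$ the term $f_a$ is replaced by $x_u\le f_a$. So we again have a solution. A set $I$ that is routable in the new network is routable in the old one, by putting flow $|I\cap\{u\}|$ on $a$.

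\medskip\noindent\emph{Case 6: $A=\emptyset$.}
This is the base case. The masses are positive and $|\cN_v|\le1$, so $\kappa_v\ge\lceil x(\cN_v)\rceil=|\cN_v|$ for all $v$. Hence every set is routable. Let $G$ consist of vertex-disjoint edges. Then no element is ever blocked.

\medskip
The recursion has at most $|A|+|\cN|$ steps, and each takes polynomial time.
\end{proof}

The graph $G$ is built from disjoint edges by doubling, subdividing and deleting edges, so it is series-parallel. We can now define the scheme.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:network}, and then Lemma~\ref{lem:graph} with $\beta=1/e$. This is allowed because $e<3$. Independently of the resulting graph $G$, draw a set $Q$ that contains each $u$ independently with probability $q_u=(1-e^{-x_u})/x_u$. Put
\[
\cF=\{I\subseteq Q: I\text{ is a forest of }G\}.
\]
This family is down-closed, and by (i) its members are independent in the gammoid. It therefore defines a greedy OCRS, which makes one cycle test per arrival.

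The set $S=Q\cap R(x)$ has the law required in (ii). If $u\in Q$ and $u$ is not blocked by $S$, then $u$ is selectable. These two events are independent, so
\[
\Pr[u\text{ is selectable}]\ge\frac{1-e^{-x_u}}{x_u}\,e^{-(1-x_u)}=\frac1e\cdot\frac{e^{x_u}-1}{x_u}\ge\frac1e.\qedhere
\]
\end{proof}

\section{$1/(ek)$ is tight}\label{sec:tight}

As in the single-item bound of \cite{Liv}, we average over the elements of a symmetric instance. Convexity lets us treat the $k$ constraints separately.

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Let $\cN=\{1,\dots,n\}^{k+1}$. For $1\le\ell\le k$, the $\ell$-th partition matroid allows at most one element with each value of coordinate $\ell$. Give every element mass $p=b/n^k$. Each part has mass $b$, so $x\in b\cP$. Two distinct elements \emph{conflict} if they agree in one of the first $k$ coordinates.

Fix the random bits of the OCRS. Call an active element \emph{safe} if it is selected in every arrival order. Let $L$ be the set of elements that are selected when they arrive first and are active. This set does not depend on $R(x)$. A safe element $u$ must lie in $L$. Moreover, no active element of $L$ can conflict with $u$, since that element could be presented first. Writing $D(u)$ for the number of elements of $L$ that conflict with $u$, we get
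\begin{equation}\label{eq:safe}
\Pr[u\text{ is safe}\mid u\in R(x)]\le\mathbf 1_{u\in L}\,(1-p)^{D(u)}\le\mathbf 1_{u\in L}\,e^{-pD(u)}.
\end{equation}

Put $d_{\ell,i}=p\,|\{u\in L:u_\ell=i\}|\in[0,b]$. Exactly $n^{k-1}$ elements agree with $u$ in two given coordinates. By inclusion--exclusion, each $u\in L$ therefore satisfies
\[
pD(u)\ge\sum_{\ell=1}^kd_{\ell,u_\ell}-\binom k2pn^{k-1}-p\ge\sum_{\ell=1}^kd_{\ell,u_\ell}-\frac{k^2}n .
\]
By convexity, $\exp(-\sum_\ell d_{\ell,u_\ell})\le\frac1k\sum_\ell\exp(-kd_{\ell,u_\ell})$. Summing \eqref{eq:safe} with weight $p$ gives
\[
\sum_{u\in\cN}p\,\Pr[u\text{ is safe}\mid u\in R(x)]
\le\frac{e^{k^2/n}}k\sum_{\ell=1}^k\sum_{i=1}^nd_{\ell,i}\,e^{-kd_{\ell,i}}
\le e^{k^2/n}\,nb\,\gamma_k(b).
\]
The same bound holds after averaging over the random bits. Since $p|\cN|=nb$, some element $u$ is safe with conditional probability at most $e^{k^2/n}\gamma_k(b)$. Whenever $u$ is active and not safe, an almighty adversary can choose an order in which it is rejected. Taking $n$ large completes the proof.
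\end{proof}

We also record the correction mentioned in the introduction, which is proved in Appendix~\ref{app:degree}.

\begin{proposition}\label{prop:degree}
There is a transversal matroid, with a presentation in which every element has three neighbors, that has no $(1-1/e)$-selectable greedy OCRS.
\end{proposition}

\section{Extension to Intersections of Gammoids}\label{sec:inter}

Let $\cM_1,\dots,\cM_m$ be gammoids on sets $E_1,\dots,E_m\subseteq\cN$, where each element lies in at most $k$ of these sets. A set $I$ is feasible if $I\cap E_\ell$ is independent in $\cM_\ell$ for every $\ell$. The polytope $\cP$ consists of the points of $[0,1]^{\cN}$ whose restriction to each $E_\ell$ lies in the polytope of $\cM_\ell$. We sample one graph for each constraint, and share a single set of kept elements among them.

\begin{proof}[Proof of Theorem~\ref{thm:inter}]
Let $x\in b\cP$, and put $y=x/b$ and $t=\min\{b,1/k\}$. For each $\ell$, apply Lemmas~\ref{lem:network} and~\ref{lem:graph} to $\cM_\ell$ and the restriction of $y$, with $\beta=e^{-t}\ge1/3$. Sample the resulting graphs $G_\ell$ independently. Independently of them, let $Q$ contain each $u$ independently with probability
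\[
q_u=\frac{1-e^{-ty_u}}{by_u}\le\frac tb\le1 .
\]
Let $\cF$ consist of the sets $I\subseteq Q$ such that $I\cap E_\ell$ is a forest of $G_\ell$ for all $\ell$. This is a down-closed family of feasible sets.

The set $S=Q\cap R(x)$ contains each $u$ independently with probability $1-\beta^{y_u}$. Fix $u$. For each $\ell$ with $u\in E_\ell$, let $g_\ell(S)$ be the probability, over $G_\ell$, that $u$ is not blocked by $S\cap E_\ell$. These functions are nonnegative and decreasing, and they do not depend on whether $u\in S$. Harris's inequality \cite{Harris} states that $\mathbb E[gh]\ge\mathbb E[g]\,\mathbb E[h]$ for decreasing functions $g,h$ of a random set with independent coordinates. Applying it repeatedly, and then (ii), gives
\[
\Pr[u\text{ is selectable}]\ge q_u\,\mathbb E\Big[\prod_{\ell:\,u\in E_\ell}g_\ell(S)\Big]\ge q_u\,e^{-kt(1-y_u)} .
\]
Since $k\ge1$, the right side is at least
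\[
\frac{e^{-kt}}b\cdot\frac{e^{ty_u}-1}{y_u}\ge\frac{te^{-kt}}b=\gamma_k(b).\qedhere
\]
\end{proof}

\appendix
\section{Omitted Proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:three}}\label{app:three}

The statement is symmetric in the indices $1,2,3$, so assume that $\tau_3$ is the smallest of the three numbers. If $s_3=0$, then $\tau_1=\tau_2=1$ and $s_2=1-\tau_3$, so $p_1=1$ works. Otherwise $s_1,s_2\ge s_3>0$.

Put $h_i=s_i(1-\tau_i)$. Expanding the products gives
\begin{align*}
r_0&:=h_1+h_2-h_3=(1-\tau_1)(1-\tau_2)(1+\tau_3),\\
r_1&:=h_3-h_1=(1-\tau_2)(\tau_1-\tau_3),\\
r_2&:=h_3-h_2=(1-\tau_1)(\tau_2-\tau_3).
\end{align*}
These three numbers are nonnegative. Let $Z=r_0+s_1r_1+s_2r_2$. We claim that
\begin{equation}\label{eq:Z}
Z\ge s_1s_2s_3 .
\end{equation}
Write $\sigma=\tau_1+\tau_2$, $\mu=\tau_1\tau_2$ and $t=\tau_3$. Since $r_0+r_1+r_2=h_3$, we have
\begin{align*}
Z&=h_3-t(\tau_2r_1+\tau_1r_2)=(1-\mu)(1-t)-t\mu(2-\sigma)+t^2(\sigma-\sigma^2+2\mu),\\
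s_1s_2s_3&=(1-\mu)(1-\sigma t+\mu t^2).
\end{align*}
Subtracting,
\begin{align*}
Z-s_1s_2s_3&=-t(1-\sigma+\mu)+t^2(\sigma+\mu)(1-\sigma+\mu)\\
&=\tau_3(1-\tau_1)(1-\tau_2)\,\big(\tau_1\tau_3+\tau_2\tau_3+\tau_1\tau_2\tau_3-1\big).
\end{align*}
The last factor is at least $3\tau_1\tau_2\tau_3-1\ge0$, which proves \eqref{eq:Z}.

Now take the probability vector
\[
(p_0,p_1,p_2,p_3)=\frac1Z\,(r_0,\ s_1r_1,\ s_2r_2,\ 0).
\]
The left sides of \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three} equal, respectively,
\[
\frac{s_2s_3(r_0+r_2)}Z=\frac{s_2s_3h_1}Z,\qquad
\frac{s_1s_3(r_0+r_1)}Z=\frac{s_1s_3h_2}Z,\qquad
\frac{s_1s_2(r_0+r_1+r_2)}Z=\frac{s_1s_2h_3}Z .
\]
The $i$-th of these is $(1-\tau_i)\,s_1s_2s_3/Z$, which is at most $1-\tau_i$ by \eqref{eq:Z}.\qed

\subsection{Proof of Lemma~\ref{lem:network}}\label{app:network}

Let $H$, $\cN$ and $T$ represent $\cM$. Split each vertex $z$ into nodes $z^-$ and $z^+$, joined by an arc $(z^-,z^+)$. Replace each arc $(z_1,z_2)$ of $H$ by $(z_1^+,z_2^-)$. Place each element $u$ at $u^-$. Give capacity $1$ to the nodes $z^+$ with $z\in T$, and capacity $0$ to all other nodes.

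If $I$ is independent, one unit of flow along each of its disjoint paths shows that $I$ is routable. Conversely, suppose that $f\in\{0,1\}^A$ routes $I$. For each $u\in I$ in turn, start at $u^-$ and follow unused arcs of flow one until no such arc leaves the current node. This produces arc-disjoint walks. If some walk ends at a node $v$, then all arcs of flow one leaving $v$ have been used. The number of walks ending at $v$ is then at most
\[
|I\cap\cN_v|+f(\delta^{\rm in}(v))-f(\delta^{\rm out}(v))\le\kappa_v .
\]
So every walk ends at a node $z^+$ with $z\in T$. A walk that visits either copy of a vertex must use the arc between the two copies. Hence the walks give vertex-disjoint paths in $H$, and $I$ is independent.

Finally, a point $x$ of the matroid polytope is a convex combination of indicator vectors of independent sets. The same combination of their flows gives a solution $(x,f)$. One can find a solution by linear programming.\qed

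\subsection{Proof of Proposition~\ref{prop:degree}}\label{app:degree}

The graph $K_{n,3}$ presents the uniform matroid of rank three on $n$ elements. Give each element mass $3/n$, and fix a down-closed family $\cF$ of independent sets. For $0\le j<n$, let $\theta_j\in[0,1]$ be the probability that a uniformly random element $u$ is selectable for a uniformly random $j$-subset of $\cN\setminus\{u\}$.

Suppose that all $n$ elements are active and arrive in a uniformly random order. The greedy rule for $\cF$ selects the element in position $j+1$ with probability at least $\theta_j$. It selects at most three elements, so $\sum_j\theta_j\le3$.

The average over $u$ of the probability that $u$ is selectable for $R(x)$ equals
\[
\sum_j\theta_j\,\Pr[\mathrm{Bin}(n-1,3/n)=j].
\]
This is at most the sum of the three largest binomial probabilities. As $n\to\infty$, that sum tends to
\[
e^{-3}\Big(\frac{3^2}{2!}+\frac{3^3}{3!}+\frac{3^4}{4!}\Big)=\frac{99}{8e^3}<0.62<1-\frac1e .
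\]
The bound does not depend on $\cF$, so it also holds for randomized greedy OCRSs.\qed

\end{document}
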